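\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\emean}{\eps^{\rm mean}}
\newcommand{\edist}{\eps^{\rm dist}}
\newcommand{\Hm}{H_0^{\rm mean}}
\newcommand{\Hd}{H_0^{\rm dist}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Two-Sample Tests for Bounded High Dimensional Data:\\ Testing Equal Means Can Be Nearly as Hard as Estimating Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For multinomial data, equality of two distributions and equality of two mean vectors are the same hypothesis. We show that for general bounded data the second can be polynomially harder to test than the first, against the same alternatives. Let two samples of size $n$ lie in the unit ball of $\ell_p^k$, $1\le p<2$, and measure alternatives by the $\ell_p$ distance between the means. For every $k\ge2$ we find the minimax separation, up to constants for the null of equal distributions and up to a power of $\log n$ for the null of equal means. The first rate stops growing at $k=n^{3/2}$. The second stops only at $k=n^{(4-p)/(4-2p)}$, where it reaches the estimation error $n^{-(1-1/p)}$. It follows that, for data in the unit ball of any separable Banach space, testing equal means is as hard as estimating them up to a factor $n^{o(1)}$. We give applications to neighborhood tests and to word frequencies.
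\end{abstract}

\section{Introduction}

We study the comparison of two mean vectors in high dimension when nothing is known about the observations except a bound on their norm. Let $X_1,\ldots,X_n\sim P_1$ and $Y_1,\ldots,Y_n\sim P_2$ be independent vectors in $\mathbb R^k$ with means $\mu_1$ and $\mu_2$, and put $\xi=\mu_1-\mu_2$. We consider two null hypotheses and a common alternative:
\begin{equation}\label{hyp}
\Hd: P_1=P_2\quad\mbox{or}\quad \Hm:\mu_1=\mu_2
\qquad vs.\qquad H_1(\eps):\|\xi\|\ge\eps .
\end{equation}

When each observation is a standard basis vector, the data are multinomial and the two nulls coincide. Plunkett and Park (2017) use this fact to view sparse multinomial homogeneity as a problem about means. They also point out that multinomials violate the factor models behind the mean tests of Bai and Saranadasa (1996) and Chen and Qin (2010). Nevertheless, for multinomials testing is much easier than estimation. In $\ell_1$ distance it takes about $k^{2/3}$ observations instead of $k$ (Chan et al., 2014). This raises the question of how much of the saving survives for general mean vectors once the factor model is dropped.

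The answer depends on the null. For data in the unit ball of $\ell_p$, $1<p<2$, with separation in the same norm and sufficiently large dimension, we obtain the following rates.
\begin{center}
\begin{tabular}{lll}
\hline
Problem & Rate & $p=3/2$\\ \hline
Testing $\Hd$ & $n^{-1/2}+n^{-\frac32(1-1/p)}$ & $n^{-1/2}$\\
Testing $\Hm$ (up to logarithms) & $n^{-(1-1/p)}$ & $n^{-1/3}$\\
Estimating $\xi$ (classical) & $n^{-(1-1/p)}$ & $n^{-1/3}$\\ \hline
\end{tabular}
\end{center}
Our main result is the lower bound in the second row, together with its form in every finite dimension. By the Maurey--Pisier theorem it determines the exponent of testing equal means in every separable Banach space, and this exponent is always that of estimation. The proof hides a nonzero mean behind rare larger values, hides the trace of those values behind rarer and still larger ones, and stops after $O(\log\log n)$ steps.

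Section~\ref{existing} reviews earlier work. Section~\ref{main} defines the test and states the main results, and Section~\ref{proofs} proves them. Section~\ref{nbhd} treats neighborhood tests and Section~\ref{words} treats word frequencies. Section~\ref{concl} concludes.

\section{Existing Methods for Comparison of Two Mean Vectors}\label{existing}

For multinomial counts $N_{1i}$ and $N_{2i}$ with equal totals, two standard statistics have the form
\[
\sum_{i=1}^k w_i\{(N_{1i}-N_{2i})^2-N_{1i}-N_{2i}\}.
\]
Plunkett and Park (2017) take constant weights and derive the asymptotic power. The weights $w_i=1/(N_{1i}+N_{2i})$ give the statistic of Chan et al. (2014), which is that of Zelterman (1987) up to centering. Chan et al. show that the minimax $\ell_1$ separation for two multinomials on $k\ge2$ cells, with both error probabilities at most $1/3$, has order
\begin{equation}\label{cdvv}
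\min\{1,\ k^{1/4}n^{-1/2}+k^{1/2}n^{-3/4}\}.
\end{equation}
See also Paninski (2008) and Diakonikolas and Kane (2016). Cai et al. (2023) allow each document in a corpus its own multinomial probabilities.

For general vectors, the closest work is that of Blanchard and Fermanian (2021). They test $\Hm$ and its neighborhoods for bounded data with unknown covariances, in a Hilbert norm. Work on other distances, such as Do Ba et al. (2011) and Hagrass et al. (2024), concerns $\Hd$. For a scalar parameter, Chung and Romano (2013) show that studentizing makes a permutation test asymptotically valid under the larger null. Our results show that in high dimension no modification can achieve this uniformly without a polynomial loss.

Two kinds of negative results are related to ours. Bahadur and Savage (1956) show that a mean cannot be tested when the tails are unrestricted, whereas our data are bounded. Testing a \emph{neighborhood} of a null can be nearly as hard as estimation (Valiant and Valiant, 2011; Canonne et al., 2022; Kania et al., 2025), whereas our null is an exact equality. We know of no earlier result that separates the rates for the two nulls in (\ref{hyp}) for bounded data.

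We borrow several tools. Priors with matching moments, obtained from polynomial inequalities by duality, appear in Lepski et al. (1999) and Wu and Yang (2016). Masking light cells by about $n$ heavy ones is due to Batu et al. (2013). Choosing weights from a part of the sample follows Diakonikolas and Kane (2016). The new step is the recursion over magnitudes in Lemma~\ref{ladder}.

\section{New Test Statistic and Minimax Rates}\label{main}

\subsection{The Proposed Test Statistic}

We use the following conditions.
\begin{align*}
&\mbox{Condition 1:}\quad p\in[1,2)\mbox{ and }\alpha,\beta\in(0,1/3]\mbox{ are fixed, and }n\ge n_0(p,\alpha,\beta).\\
&\mbox{Condition 2:}\quad k\ge2,\mbox{ and }P_1,P_2\mbox{ are arbitrary distributions on }\{x\in\mathbb R^k:\|x\|_p\le1\}.
\end{align*}
Write $1/q=1-1/p$. The positive constants $c$, $C$ and $\kappa$, and those implied by $\asymp$, depend only on $p,\alpha,\beta$ and may change from line to line.

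Let $\emean_{n,k}$ be the infimum of those $\eps$ for which some test, possibly randomized, has size at most $\alpha$ under $\Hm$ and power at least $1-\beta$ whenever $\|\xi\|_p\ge\eps$. Define $\edist_{n,k}$ in the same way with $\Hd$. Clearly $\edist_{n,k}\le\emean_{n,k}$. Put
\begin{equation}\label{rate}
\psi_n(k)=\frac1{n^{1/2}}+\frac{k^{1/p-3/4}}{n^{1/2}}+\frac{k^{1/p-1/2}}{n^{3/4}},
\qquad k_*=n^{(4-p)/(4-2p)}\ge n^{3/2}.
\end{equation}
The third term dominates the second when $k\ge n$. Hence
\begin{equation}\label{ends}
\psi_n(n^{3/2})\asymp n^{-1/2}+n^{-3/(2q)},\qquad \psi_n(k_*)\asymp n^{-1/q}.
\end{equation}

Let $m=\lfloor n/2\rfloor$, $Z_j=(X_j-Y_j)/2$ and $\hat a_i=m^{-1}\sum_{j\le m}|Z_{ji}|^p$. Our statistic is
\begin{equation}\label{T}
T=\frac1{m(m-1)}\sum_{\substack{m<j,l\le2m\\ j\ne l}}\ \sum_{i=1}^k\Big(\hat a_i+\frac1k\Big)^{1-2/p}Z_{ji}Z_{li}.
\end{equation}
As $p$ goes from 1 to 2, the weights pass from those of Zelterman's type to the constant weights of Plunkett and Park. The proposed test rejects $\Hm$ when
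\begin{equation}\label{test}
T>C\psi_n(k)^2\quad\mbox{if }k\le k_*,\qquad\qquad
\|\bar X-\bar Y\|_p>Cn^{-1/q}\quad\mbox{if }k>k_*.
\end{equation}

\subsection{Main Results}

\begin{theorem}\label{thm:mean}
Under Conditions 1 and 2,
\[
(\log n)^{-\kappa}\,\psi_n(k\wedge k_*)\ \le\ \emean_{n,k}\ \le\ C\,\psi_n(k\wedge k_*).
\]
The test (\ref{test}) attains the upper bound. If $k\le n^{3/2}$, the factor $(\log n)^{-\kappa}$ can be replaced by a constant.
\end{theorem}

For comparison, the smaller null obeys the same formula with an earlier cutoff.

\begin{theorem}\label{thm:dist}
Under Conditions 1 and 2, $\edist_{n,k}\asymp\psi_n(k\wedge n^{3/2})$. The lower bound already holds for multinomial data.
\end{theorem}

Both theorems are proved in Section~\ref{proofs}. Together with (\ref{ends}) they give the following.

\begin{corollary}\label{gap}
Under Conditions 1 and 2, if $1<p<2$ and $k\ge k_*$, then
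\[
\emean_{n,k}\big/\edist_{n,k}\ \ge\ n^{\min\{1/p-1/2,\ 1/(2q)\}}(\log n)^{-\kappa}.
\]
\end{corollary}

\begin{remark}
Up to dimension $n^{3/2}$, multinomials are least favorable for both nulls. In higher dimension they remain so for $\Hd$, but in general not for $\Hm$. The gap is not caused by unequal covariances. In the pairs that give the lower bound for $k\ge k_*$, $P_2$ is the reflection of $P_1$ through the origin, so the two covariance matrices are equal.
\end{remark}

Theorem~\ref{thm:mean} has a consequence for all norms. A Banach space $B$ has \emph{type} $p$ if, for some constant $K$, $E\|\sum_j\sigma_jx_j\|\le K(\sum_j\|x_j\|^p)^{1/p}$ for all finite sequences $(x_j)$, where the $\sigma_j$ are independent random signs. Let $p_B\in[1,2]$ be the supremum of the types of $B$. For distributions on the unit ball of $B$, define $\emean_n(B)$ as above with the norm of $B$. Let $e_n(B)=\inf_{\hat\mu}\sup_PE\|\hat\mu-\mu\|$ be the minimax risk of estimating the mean from $n$ observations.

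\begin{theorem}\label{thm:banach}
Let $B\ne\{0\}$ be a real separable Banach space and fix $\alpha,\beta\in(0,1/3]$. As $n\to\infty$,
\[
\emean_n(B)=n^{-(1-1/p_B)+o(1)}\qquad\mbox{and}\qquad e_n(B)=n^{-(1-1/p_B)+o(1)}.
\]
If $B$ has type $p_B$, the factors $n^{o(1)}$ lie between a negative power of $\log n$ and a constant.
\end{theorem}

\begin{proof}
Comparing the estimates from the two samples and using Markov's inequality gives $\emean_n(B)\le Ce_n(B)$. If $B$ has type $p$, symmetrization gives $e_n(B)\le 2Kn^{-(1-1/p)}$ for the sample mean. It remains to bound $\emean_n(B)$ from below.

If $p_B=2$, two-point distributions on a line give the bound $cn^{-1/2}$. If $p=p_B<2$, then $B$ is infinite dimensional. The theorem of Maurey and Pisier (1976) then provides, for every $k$, a linear map $A:\mathbb R^k\to B$ with $\frac12\|x\|_p\le\|Ax\|\le\|x\|_p$; see Milman and Schechtman (1986, Chapter 13). Thus $\emean_n(B)\ge\frac12\emean_{n,k}$, and we apply Theorem~\ref{thm:mean} with $k\ge k_*$.
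\end{proof}

\section{Minimax Optimality of the Proposed Test}\label{proofs}

\subsection{Construction of the Least Favorable Distributions}

We first describe the idea. Suppose a coordinate takes the value $1$ with probability $1/n$ and a large value $-x$ with probability $u/n$, and is otherwise zero. Its mean vanishes at $u=d=1/x$. Compare coordinates that all have $u=d$ with an equal mixture of $u=0$ and $u=2d$. The laws of the data differ by a second difference in $u$, which has size $d^2$.

This discrepancy is almost exactly the one produced by a fraction of about $x^{-2}$ of other coordinates, whose means are at most $x/n$. We hide those coordinates in the same way, using a still larger value $x'$. This adds about $x^{-2}(x')^p$ to the $p$th moment, on the scale of the original coordinate. Since $p<2$, we can afford $x'=x^{2/p}$, so the values grow doubly exponentially.

We write $\|\lambda\|$ for the total variation norm of a signed measure $\lambda$, and $\delta_u$ for a point mass. The first lemma gives the replacement for the second difference. Its constant does not depend on the degree, which keeps the loss at each step bounded.

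\begin{lemma}\label{poly}
Let $J\ge2$ be an integer, $\eta=1/(8J^2)$ and $0\le d\le\eta/2$. There is a finitely supported signed measure $\rho_d$ on $[0,1]$ such that
\[
\int g\,d\rho_d=g(0)-2g(d)+g(2d)
\]
for every polynomial $g$ of degree at most $J$, and $\int(u^2+\eta^2)\,d|\rho_d|(u)\le31d^2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:poly}.\end{proof}

For the rest of this subsection, $n$ is large and $4n\le k\le k_*$. Set
\[
t=k^{1/2}n^{-1/4},\qquad J=\lceil\log_2(nk)\rceil,\qquad \eta=\frac1{8J^2},\qquad \gamma=\frac p2,\qquad H=(2/\eta)^{1/(1-\gamma)}.
\]
The condition $k\le k_*$ is equivalent to $k\le nt^p$. Also $J=O(\log n)$ and $t\ge n^{1/4}\ge H$. Let $L\ge1$ be the largest integer with $t^{\gamma^{L-1}}\ge H$, so that $L=O(\log\log n)$. Define $x_0=1$ and $x_l=t^{\gamma^{L-l}}$ for $1\le l\le L$. Then $x_L=t$ and
\begin{equation}\label{levels}
x_{l+1}\ge\frac2\eta\,x_l,\qquad x_{l+1}^p\le H^2x_l^2\qquad(0\le l<L).
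\end{equation}
Indeed, for $l\ge1$ we have $x_l=x_{l+1}^\gamma$ and $x_{l+1}\ge H$. For $l=0$ we have $x_1\ge H$ and $x_1^\gamma<H$.

A \emph{profile} is a vector $\theta=(\theta_l^+,\theta_l^-)_{0\le l\le L}\in[0,1]^{2L+2}$. It has \emph{height at most $l$} if its entries above level $l$ vanish. Let $F_\theta$ be the law on $\mathbb R$ that gives probability $\theta_l^\pm/n$ to $\pm x_l$ and the remaining probability to $0$. Its mean is $M(\theta)/n$ and its $p$th absolute moment is $a(\theta)/n$, where
\[
M(\theta)=\sum_lx_l(\theta_l^+-\theta_l^-),\qquad a(\theta)=\sum_lx_l^p(\theta_l^++\theta_l^-).
\]
By (\ref{levels}), $a(\theta)\le4x_l^p$ for profiles of height at most $l$. For a signed measure $\Pi$ on profiles, write $Q_\Pi=\int F_\theta^{\otimes n}\,d\Pi(\theta)$. Finally, put
\[
D=\eta^{-2}H^2\,31^Le^{2L+2}\le(\log n)^\kappa .
\]

\begin{lemma}\label{ladder}
There are finitely supported nonnegative measures $\Pi_0$, $\Pi_1$ and $R$ on profiles such that:
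\begin{enumerate}
\item $M=0$ on the support of $\Pi_0$, and $\Pi_1\{M=1\}\ge1$.
\item $\|\Pi_0\|+\|R\|=\|\Pi_1\|\le D$, and $\int a\,d\Pi_h\le D$ for $h=0,1$.
\item $e^{2L+2}\|R\|\le D/t^2$.
\item $\|Q_{\Pi_1}-Q_{\Pi_0+R}\|\le CD/(nk)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct nonnegative measures $R_0,\ldots,R_L$ such that $R_l$ is supported on profiles of height at most $l$ with $|M|\le x_l$. Let $R_0$ be the unit mass at the profile whose only nonzero entry is $\theta_0^+=1$.

Given $R_l$ with $l<L$, take $\theta$ in its support and put $d=|M(\theta)|/x_{l+1}\le\eta/2$. For $u\in[0,1]$, obtain $\theta(u)$ from $\theta$ by setting $\theta_{l+1}^-=u$ if $M(\theta)\ge0$, and $\theta_{l+1}^+=u$ otherwise. Then
\begin{equation}\label{Mu}
|M(\theta(u))|=x_{l+1}|u-d|\le x_{l+1}.
\end{equation}
Let $\rho^+_\theta$ and $\rho^-_\theta$ be the images under $u\mapsto\theta(u)$ of the positive and negative parts of the measure $\rho_d$ in Lemma~\ref{poly}. Define $R_{l+1}=\int\rho_\theta^+\,dR_l(\theta)$. At the end put $R=R_L$ and
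\[
\Pi_0=\sum_{l<L}\int2\delta_{\theta(d)}\,dR_l(\theta),\qquad
\Pi_1=R_0+\sum_{l<L}\int(\delta_{\theta(2d)}+\rho_\theta^-)\,dR_l(\theta).
\]
Part 1 follows from (\ref{Mu}). Since $R_0-R_L=\sum_{l<L}\int(\delta_\theta-\rho_\theta^+)\,dR_l$, we have
\begin{equation}\label{tele}
\Pi_1-\Pi_0-R=\sum_{l<L}\int\big(\delta_{\theta(0)}-2\delta_{\theta(d)}+\delta_{\theta(2d)}-\rho_\theta^++\rho_\theta^-\big)\,dR_l(\theta).
\end{equation}
Each integrand is the image of $\lambda_d=\delta_0-2\delta_d+\delta_{2d}-\rho_d$, whose moments of orders $0,\ldots,J$ vanish. In particular, $\|\Pi_0\|+\|R\|=\|\Pi_1\|$.

Next we bound the masses. By (\ref{Mu}), the inequality $(u-d)^2\le u^2+\eta^2$ and Lemma~\ref{poly},
\[
\int M^2\,d\rho_\theta^+\le31M(\theta)^2,\qquad
\|\rho^+_\theta\|+\|\rho^-_\theta\|\le\frac{31M(\theta)^2}{\eta^2x_{l+1}^2}.
\]
The first inequality gives $\int M^2dR_l\le31^l$. With $b_l=31^l\eta^{-2}x_l^{-2}$, the second then gives
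\[
\|R_l\|\le b_l,\qquad \int\|\rho_\theta^-\|\,dR_l(\theta)\le b_{l+1}.
\]
The bound on $\|R_L\|$ proves part 3. By (\ref{levels}), $b_{l+1}\le b_l/2$. So the $l$th summand of either $\Pi_h$ has mass at most $2b_l$, and it is supported on profiles of height at most $l+1$. Therefore $\|\Pi_h\|\le1+4\eta^{-2}\le D$, and
\[
\int a\,d\Pi_h\le1+8\sum_{l<L}b_lx_{l+1}^p\le1+8\eta^{-2}H^2\sum_{l<L}31^l\le D.
\]
This proves part 2.

For part 4, note that $F_{\theta(u)}=F_\theta+(u/n)(\delta_{\pm x_{l+1}}-\delta_0)$ for one choice of sign. Expanding the product gives $F_{\theta(u)}^{\otimes n}=\sum_{s=0}^nu^s\Gamma_s$, where $\|\Gamma_s\|\le\binom ns(2/n)^s\le2^s/s!$. Also $\|\lambda_d\|\le4+31/4<12$. Hence
\[
\Big\|\int F_{\theta(u)}^{\otimes n}\,d\lambda_d(u)\Big\|\le12\sum_{s>J}\frac{2^s}{s!}\le12e^42^{-J}\le\frac{12e^4}{nk}.
\]
Part 4 follows from (\ref{tele}) and $\sum_l\|R_l\|\le2\eta^{-2}\le D$.
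\end{proof}

We now assemble $k$ coordinates, mask the remainder $R$, and move the observations into the unit ball. We write $\mu(G)$ for the mean of a distribution $G$.

\begin{lemma}\label{priors}
Let $1\le p<2$, let $n$ be large and let $4n\le k\le k_*$. There are random distributions $G_0$ and $G_1$ on the unit ball of $\ell_p^k$ such that, uniformly in $k$ as $n\to\infty$:
\begin{enumerate}
\item $\mu(G_0)=0$ always.
\item With probability $1-o(1)$,
\[
\|\mu(G_1)\|_p\ge k^{-1/q}\|\mu(G_1)\|_1\ge k^{1/p-1/2}n^{-3/4}(\log n)^{-\kappa}.
\]
\item $\|EG_0^{\otimes n}-EG_1^{\otimes n}\|=o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the priors.} Let $W=k/(D\log n)$ and $\Pi_2=\Pi_0+R$. Let $\mathbf 0$ and $\one$ be the profiles with all entries $0$ and all entries $1$. Both have $M=0$. For $h=0,1,2$ define
\[
\pi_h=\frac Wk\Pi_h+\frac nk\delta_{\one}+\Big(1-\frac{W\|\Pi_h\|+n}k\Big)\delta_{\mathbf 0}.
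\]
These are probability measures, since $W\|\Pi_h\|\le k/\log n$ and $n\le k/4$. Draw profiles $\theta^{(1)},\ldots,\theta^{(k)}$ independently from $\pi_h$. Given the profiles, let $Z$ have independent coordinates with laws $F_{\theta^{(i)}}$. The marginal law of $n$ conditionally independent copies of $Z$ is then $Q_{\pi_h}^{\otimes k}$.

\emph{Step 2: the laws of the data are close.} Since $\|\Pi_1\|=\|\Pi_2\|$, part 4 of Lemma~\ref{ladder} gives
\[
\|Q_{\pi_1}^{\otimes k}-Q_{\pi_2}^{\otimes k}\|\le W\|Q_{\Pi_1}-Q_{\Pi_2}\|\le C/n.
\]
To compare $\pi_2$ with $\pi_0$, put $y=(2L+2)/n\le1/2$. For every profile,
\[
\chi^2(F_\theta,F_{\one})\le y+\frac{y^2}{1-y}\le2y.
\]
So the density of $F_\theta^{\otimes n}$ with respect to $F_{\one}^{\otimes n}$ has $L^2$ norm at most $(1+2y)^{n/2}\le e^{2L+2}$. Moreover,
\[
Q_{\pi_2}-Q_{\pi_0}=\frac Wk\int(F_\theta^{\otimes n}-F_{\mathbf 0}^{\otimes n})\,dR(\theta),\qquad Q_{\pi_0}\ge\frac nkF_{\one}^{\otimes n}.
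\]
By Minkowski's inequality, part 3 of Lemma~\ref{ladder} and $t^4=k^2/n$,
\[
k\,\chi^2(Q_{\pi_2},Q_{\pi_0})\le\frac{(2We^{2L+2}\|R\|)^2}n\le\frac{4W^2D^2}{nt^4}=\frac4{\log^2n}.
\]
As $1+\chi^2$ is multiplicative over products, we conclude that $\|Q_{\pi_1}^{\otimes k}-Q_{\pi_0}^{\otimes k}\|=o(1)$.

\emph{Step 3: boundedness.} Let $h\in\{0,1\}$. We have $E\sum_ia(\theta^{(i)})\le WD+4nt^p\le5nt^p$, because $k\le nt^p$. Call the profiles \emph{good} if $\sum_ia(\theta^{(i)})\le nt^p\log n$. This has probability at least $1-5/\log n$.

Given good profiles, $V=\|Z\|_p^p/t^p$ is a sum of independent variables in $[0,1]$ with $EV\le\log n$. Hence $Ee^V\le\exp\{(e-1)\log n\}\le n^2$. Put $\tilde Z=Z/\{t(7\log n)^{1/p}\}$. Since $ve^{-v}$ decreases for $v\ge1$,
\begin{equation}\label{tail}
E\big[\|\tilde Z\|_p;\ \|\tilde Z\|_p>1\big]\le\frac{E[V;\ V>7\log n]}{7\log n}\le n^{-7}Ee^V\le n^{-5}.
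\end{equation}
For any profiles, good or not, let $w=\max(1,\|\tilde Z\|_p)$ and define
\[
G_h(A)=E[w;\ \tilde Z/w\in A]\big/Ew,
\]
with expectations conditional on the profiles. This distribution is supported on the unit ball, and its mean is exactly $E\tilde Z/Ew$. All profiles drawn from $\pi_0$ have $M=0$, which proves part 1.

For good profiles, (\ref{tail}) gives $Ew\le1+n^{-5}$ and $P(w>1)\le n^{-5}$. So $G_h$ is within $4n^{-5}$ of the law of $\tilde Z$ in total variation norm, and the $n$-fold products are within $4n^{-4}$. Together with Step 2, this proves part 3.

\emph{Step 4: separation.} Under $\pi_1$, the number of coordinates with $M=1$ is binomial with mean at least $W\to\infty$. So with probability $1-o(1)$ this number is at least $W/2$ and the profiles are good. In that case
\[
\|\mu(G_1)\|_1\ge\frac{W}{4nt(7\log n)^{1/p}}.
\]
Since $nt=k^{1/2}n^{3/4}$, part 2 follows, its first inequality being H\"older's.
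\end{proof}

\subsection{Proofs of the Theorems}

The upper bounds rest on the next two lemmas.

\begin{lemma}\label{upper}
Assume Conditions 1 and 2.
\begin{enumerate}
\item For a suitable $C$, the test $T>C\psi_n(k)^2$ has size at most $\alpha$ under $\Hm$. Its power is at least $1-\beta$ when $\|\xi\|_p\ge C'\psi_n(k)$, where $C'=C'(p,\alpha,\beta)$.
\item For every $k$, $\edist_{n,k}\le C(n^{-1/2}+n^{-3/(2q)})$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{lemma}\label{plug}
Under Conditions 1 and 2,
\[
\|\xi\|_p\le E\|\bar X-\bar Y\|_p\le(\|\xi\|_p^p+32n^{1-p})^{1/p},\qquad {\rm Var}\,\|\bar X-\bar Y\|_p\le8/n.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:plug}.\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:dist}.}
The upper bound is part 1 of Lemma~\ref{upper} for $k\le n^{3/2}$, and part 2 otherwise. For the lower bound, use multinomials on $k'$ cells, where $2\le k'\le k\wedge n^{3/2}$. They satisfy Condition 2, and $\|\xi\|_p\ge k'^{-1/q}\|\xi\|_1$. So (\ref{cdvv}) gives
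\[
\edist_{n,k}\ge c\,(k'^{1/p-3/4}n^{-1/2}+k'^{1/p-1/2}n^{-3/4}).
\]
Take $k'=2$ and $k'=k\wedge\lfloor n^{3/2}\rfloor$. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:mean}.}
For $k\le k_*$, the upper bound is part 1 of Lemma~\ref{upper}. For $k>k_*$, it follows from Lemma~\ref{plug}, Chebyshev's inequality and (\ref{ends}). Theorem~\ref{thm:dist} gives the lower bound for $k\le n^{3/2}$, and it gives $\emean_{n,k}\ge cn^{-1/2}$ for all $k$.

Now let $k>n^{3/2}$ and $k'=k\wedge\lfloor k_*\rfloor$. Then
\[
\psi_n(k\wedge k_*)\asymp n^{-1/2}+k'^{1/p-1/2}n^{-3/4}.
\]
Apply Lemma~\ref{priors} with sample size $2n$ and dimension $k'$, and set the other coordinates to zero. Let $P_1=G_h$ and let $P_2$ be its reflection, so that $\xi=2\mu(G_h)$. The two samples can be generated from $2n$ observations of $G_h$.

Suppose that a test of size $\alpha$ has power $1-\beta$ at separation $k'^{1/p-1/2}(2n)^{-3/4}(\log2n)^{-\kappa}$. Its average rejection probability is then at most $1/3$ for $h=0$, and at least $2/3-o(1)$ for $h=1$. For large $n$ this contradicts part 3 of Lemma~\ref{priors}. \qed

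\section{Neighborhood Test}\label{nbhd}

Exact equality is often rejected for differences too small to matter. For this reason Plunkett and Park (2017) test a neighborhood of the null defined by a signal-to-noise ratio, and Blanchard and Fermanian (2021) test one defined by a Hilbert norm. We consider
\[
H_{0,\delta}:\|\xi\|_p\le\delta\qquad vs.\qquad H_1:\|\xi\|_p\ge\delta+\eps,
\]
and write $\eps_{n,k}(\delta)$ for the minimax value of $\eps$. In large dimension, the distance between the sample means is optimal for every $\delta\in[0,1]$, up to logarithms.

\begin{corollary}\label{cor:nbhd}
Assume Conditions 1 and 2, $k\ge k_*+1$ and $0\le\delta\le1$. Put
\[
r_n(\delta)=n^{-1/2}+(\delta^p+n^{1-p})^{1/p}-\delta.
\]
Then $(\log n)^{-\kappa}r_n(\delta)\le\eps_{n,k}(\delta)\le Cr_n(\delta)$. The upper bound is attained by rejecting when
\[
\|\bar X-\bar Y\|_p>(\delta^p+32n^{1-p})^{1/p}+\sqrt{8/(\alpha n)}.
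\]
\end{corollary}

\begin{proof}
The function $f(y)=(\delta^p+y)^{1/p}-\delta$ is concave with $f(0)=0$. Hence $f(32y)\le32f(y)$, and $f(sy)\ge sf(y)$ for $0\le s\le1$. The upper bound follows from Lemma~\ref{plug} and Chebyshev's inequality.

For the lower bound, take $G_h$ from Lemma~\ref{priors} with sample size $2n$ and dimension $\lfloor k_*\rfloor$. For independent $Z,Z'\sim G_h$, append one coordinate and set $X=(Z,\delta)/2$ and $Y=-(Z',\delta)/2$. These vectors lie in the unit ball, and $\|\xi\|_p^p=\delta^p+\|\mu(G_h)\|_p^p$. As in the proof of Theorem~\ref{thm:mean}, we get $\eps_{n,k}(\delta)\ge f(n^{1-p}(\log n)^{-\kappa})$.

For the term $n^{-1/2}$, let $e_1$ be the first basis vector. Take $Y=-\delta e_1/2$, and let $X=\pm e_1$ have mean $\delta e_1/2$ or $(\delta/2+cn^{-1/2})e_1$. The Kullback--Leibler divergence between the two laws of the data is $O(c^2)$, so no test separates them when $c$ is small.
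\end{proof}

\section{Example: Word Frequencies}\label{words}

Plunkett and Park (2017) compare two groups of documents by pooling their word counts. Suppose instead that the documents are the independent units, each recorded as a probability vector on $k$ words. Then $\Hd$ says that the two groups have the same source, and $\Hm$ says that they use each word equally often on average. Let $\mathcal S$ be the set of probability vectors whose $\ell_p$ norm is at most $4k^{-1/q}$, four times that of the uniform vector. On this set the gap appears in total variation distance.

\begin{corollary}
Assume Condition 1, $1<p<2$ and $k\ge2k_*$. Let $P_1$ and $P_2$ be arbitrary distributions on $\mathcal S$, and measure separation by $\|\xi\|_1$. The minimax separation for $\Hd$ is at most $C(n^{-1/2}+n^{-3/(2q)})$. For $\Hm$ it lies between $n^{-1/q}(\log n)^{-\kappa}$ and $Cn^{-1/q}$.
\end{corollary}

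\begin{proof}
For the upper bounds, multiply the data by $k^{1/q}/4$, apply Theorems~\ref{thm:mean} and~\ref{thm:dist}, and use $\|\xi\|_1\le k^{1/q}\|\xi\|_p$.

For the lower bound, let $k'=\lfloor k_*\rfloor$ and $r=\lfloor k/(2k')\rfloor$, so that $k/4\le rk'\le k/2$. For nonnegative $z$ in the unit ball of $\ell_p^{k'}$, define a probability vector $\Psi(z)$ as follows. For each $i$, give mass $z_i/(rk'^{1/q})$ to each of $r$ words reserved for $i$. These masses sum to at most one. Spread the remainder evenly over the other words. The map $\Psi$ is affine, and
\[
\|\Psi(z)\|_p\le(k/4)^{-1/q}+(k/2)^{-1/q}\le4k^{-1/q}.
\]
Take $G_h$ from Lemma~\ref{priors} with sample size $2n$ and dimension $k'$. For independent $Z,Z'\sim G_h$, put $X=\Psi(Z_+)$ and $Y=\Psi(Z'_-)$, using coordinatewise positive and negative parts. Then $\xi=0$ for $h=0$, and $\|\xi\|_1\ge k'^{-1/q}\|\mu(G_1)\|_1$ for $h=1$. Conclude as in the proof of Theorem~\ref{thm:mean}.
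\end{proof}

\section{Concluding Remarks}\label{concl}

For data in the unit ball of $\ell_p^k$, $1\le p<2$, no test of equal means improves by more than a power of $\log n$ on the better of two simple procedures: a weighted quadratic statistic and the distance between the sample means. Under equal distributions one can also truncate the observed differences, because truncation preserves their symmetry. Truncation does not preserve a zero mean, and Lemma~\ref{ladder} shows that nothing can take its place.

We have not determined the exact power of the logarithm for $k>n^{3/2}$. For general norms we have determined the exponent in a fixed Banach space, but not the dependence on a growing finite dimension. Our thresholds come from Chebyshev's inequality and have not been tuned for practical use.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{poly}}\label{app:poly}

Let $g$ have degree at most $J$ and satisfy $|g(u)|\le u^2+\eta^2$ on $[0,1]$. Let $g_0$ be the affine function that agrees with $g$ at $0$ and $\eta$. Then $|g_0(u)|\le\eta^2+3\eta u$, and
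\[
g(u)=g_0(u)+u(u-\eta)s(u)
\]
for a polynomial $s$ of degree at most $J-2$. On $[2\eta,1]$ we have $|g-g_0|\le3u^2$ and $u(u-\eta)\ge u^2/2$, so $|s|\le6$ there.

Let $S=\max_{[0,1]}|s|$. Markov's inequality for polynomials gives $|s'|\le2J^2S$ and $|s''|\le4J^4S$ on $[0,1]$. Hence $S\le6+4\eta J^2S=6+S/2$, so $S\le12$. On $[0,\eta]$,
\[
|g''|=|2s+2(2u-\eta)s'+u(u-\eta)s''|\le24+48\eta J^2+12\eta^2J^4<31.
\]
Since $2d\le\eta$, it follows that $|g(0)-2g(d)+g(2d)|\le31d^2$.

Give the polynomials of degree at most $J$ the norm $\max_{[0,1]}|g(u)|/(u^2+\eta^2)$. We have shown that the second difference is a functional of norm at most $31d^2$. The dual unit ball is the convex hull of the compact set of functionals $\pm\delta_u/(u^2+\eta^2)$, $u\in[0,1]$. So the second difference is $31d^2$ times a finite convex combination of these functionals. This combination is $\rho_d$. \qed

\section{Proof of Lemma~\ref{upper}}\label{app:upper}

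We use two auxiliary lemmas. The first is a form of the Hausdorff--Young inequality for integral operators (Russo, 1977). We write $\|\cdot\|_F$ for the Frobenius or Hilbert--Schmidt norm, and $|\cdot|$ for a Hilbert space norm.

\begin{lemma}\label{schatten}
Let $z_1,\ldots,z_m$ lie in the unit ball of $\ell_p^k$, and let $b_i>0$ satisfy $b_i\ge m^{-1}\sum_j|z_{ji}|^p$. Then
\[
\frac1m\Big\{\sum_{j,l\le m}\Big(\sum_ib_i^{1-2/p}|z_{ji}z_{li}|\Big)^2\Big\}^{1/2}\le(k\wedge m)^{(2/p-3/2)_+}.
\]
\end{lemma}

\begin{proof}
For $0\le{\rm Re}\,\zeta\le1$, define an $m\times k$ matrix by
\[
A(\zeta)_{ji}=(|z_{ji}|^p/b_i)^{1-\zeta/2}(b_i/m)^{1/2},
\]
with the entry $0$ when $z_{ji}=0$. If ${\rm Re}\,\zeta=1$, then $\|A(\zeta)\|_F^2=m^{-1}\sum_{j,i}|z_{ji}|^p\le1$. If ${\rm Re}\,\zeta=0$, the operator norm is at most one, because
\[
\sum_{j,i}\frac{|z_{ji}|^p|u_jv_i|}{\sqrt{mb_i}}
\le\Big(\sum_{j,i}|z_{ji}|^p|u_j|^2\Big)^{1/2}\Big(\sum_{j,i}\frac{|z_{ji}|^p|v_i|^2}{mb_i}\Big)^{1/2}\le|u||v|.
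\]
By complex interpolation of Schatten norms (Simon, 2005, Chapter 2), the singular values of $A=A(2/q)$ have $\ell_q$ norm at most one. There are at most $k\wedge m$ of them, so their $\ell_4$ norm is at most $(k\wedge m)^{(1/4-1/q)_+}$. The left side of the claim equals $\|AA^\top\|_F$, which is the square of this $\ell_4$ norm.
\end{proof}

\begin{lemma}\label{ustat}
Let $\varphi$ be a fixed measurable map into a separable Hilbert space with $|\varphi(z)|^2\le K_1$ on the unit ball. Let $\hat A$ be a linear contraction that depends only on $Z_1,\ldots,Z_m$, and put $V_j=\hat A\varphi(Z_j)$. Suppose that $m^{-1}(\sum_{j,l\le m}\langle V_j,V_l\rangle^2)^{1/2}\le K_2$ always. Put
\[
U=\frac1{m(m-1)}\sum_{\substack{m<j,l\le2m\\ j\ne l}}\langle V_j,V_l\rangle,\qquad v=\hat A\,E\varphi(Z_1),\qquad \tau=\frac{K_2}m+\frac{K_1}{m^{3/2}}.
\]
There is $C_0=C_0(\alpha,\beta)$ such that $\big|U-|v|^2\big|\le|v|^2/2+C_0\tau$ with probability at least $1-\alpha\wedge\beta$.
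\end{lemma}

\begin{proof}
Let $\omega=(\alpha\wedge\beta)/2$. Let $\Sigma=E[\varphi(Z_1)\otimes\varphi(Z_1)]$, and let $\hat\Sigma$ be its empirical version on the first $m$ observations. Then $E\|\hat\Sigma-\Sigma\|_F^2\le K_1^2/m$, and $\|\hat A\hat\Sigma\hat A^*\|_F\le K_2$ by assumption. So with probability at least $1-\omega$, the operator $S=\hat A\Sigma\hat A^*$ satisfies
\[
\|S\|_F\le K_2+K_1(\omega m)^{-1/2}\le m\tau',\qquad\tau'=\tau/\sqrt\omega.
\]
Condition on the first $m$ observations, on this event. The covariance of $V_{m+1}$ is at most $S$, so Hoeffding's decomposition gives $EU=|v|^2$ and
\[
{\rm Var}\,U\le\frac4m\langle v,Sv\rangle+\frac{2\|S\|_F^2}{m(m-1)}\le4\tau'|v|^2+4\tau'^2.
\]
By Chebyshev's inequality, with conditional probability at least $1-\omega$,
\[
\big|U-|v|^2\big|\le2\{(\tau'|v|^2+\tau'^2)/\omega\}^{1/2}\le|v|^2/2+4\tau'/\omega.\qedhere
\]
\end{proof}

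Thus the test $U>C_0\tau$ has size at most $\alpha$ if $v=0$, and power at least $1-\beta$ if $|v|^2>4C_0\tau$ always. The same holds with any upper bound for $\tau$ in its place. We also use H\"older's inequality in the form
\begin{equation}\label{holder}
\|y\|_p^2\le2\sum_ib_i^{1-2/p}y_i^2\qquad\mbox{whenever }b_i>0\mbox{ and }\sum_ib_i\le2.
\end{equation}

\medskip\noindent\emph{Part 1.} Put $b_i=\hat a_i+1/k$, $\varphi(z)=k^{1/p-1/2}z$ and $\hat A={\rm diag}\{(kb_i)^{1/2-1/p}\}$. This is a contraction because $kb_i\ge1$, and $U=T$. We can take $K_1=k^{2/p-1}$ since $\|z\|_2\le\|z\|_p$, and $K_2=k^{(2/p-3/2)_+}$ by Lemma~\ref{schatten}. So $\tau\asymp\psi_n(k)^2$. Since $EZ_1=\xi/2$, we have $v=0$ under $\Hm$. In general, (\ref{holder}) gives $|v|^2\ge\|\xi\|_p^2/8$. This proves part 1.

\medskip\noindent\emph{Part 2.} Let $N=n^{3/2}$ and $C_p=(1-2^{p-2})^{-1}$. For $i\le k$ and $s\in\mathbb Z$, define
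\[
\varphi(z)_{i,s}=N^{1/p-1/2}\,2^{s(p/2-1)}z_i\,I(|z_i|\le2^s).
\]
Summing a geometric series shows that we can take $K_1=C_pN^{2/p-1}$. Let $\hat A$ be the projection onto the coordinates $(i,s)$ with $2^{sp}\ge N\hat a_i$. For $j,l\le m$, the same series gives
\[
|\langle V_j,V_l\rangle|\le C_p\sum_{i:\hat a_i>0}\hat a_i^{1-2/p}|Z_{ji}Z_{li}|.
\]
So Lemma~\ref{schatten} allows $K_2=C_pm^{(2/p-3/2)_+}$. Since $2/p-5/2\le-3/q$, we get $\tau\le C(n^{-1}+n^{-3/q})$. Under $\Hd$ the vector $Z_1$ is symmetric. As $\varphi$ is odd, $v=0$.

For the power, let $a_i=E|Z_{1i}|^p$, and discard the coordinates with $a_i=0$. Put $b_i=a_i+\hat a_i$, so that $\sum_ib_i\le2$. Let $s_i$ be the smallest integer with $2^{s_ip}\ge Nb_i$. For an independent copy $Z$ of $Z_1$, and with $s_i$ held fixed, let $y_i=E[Z_i;\ |Z_i|\le2^{s_i}]$. Keeping only the coordinates $(i,s_i)$ and using (\ref{holder}), we get
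\[
|v|^2\ge\frac12\sum_ib_i^{1-2/p}y_i^2\ge\frac14\|y\|_p^2.
\]
Moreover,
\[
|y_i-\xi_i/2|\le a_i2^{-s_i(p-1)}\le N^{-1/q}a_i^{1/p},
\]
so $\|y\|_p\ge\|\xi\|_p/2-N^{-1/q}$. Hence $|v|^2>4C_0\tau$ once $\|\xi\|_p\ge C(n^{-1/2}+n^{-3/(2q)})$. \qed

\section{Proof of Lemma~\ref{plug}}\label{app:plug}

The lower bound is Jensen's inequality. For $1\le p\le2$ and real $a,b$,
\[
|a+b|^p\le|a|^p+p\,{\rm sgn}(a)|a|^{p-1}b+2|b|^p.
\]
Starting from $\xi$, add the independent centered vectors $(X_j-Y_j-\xi)/n$ one at a time, and apply this inequality in each coordinate. The linear terms have mean zero, and each vector has norm at most $4/n$. Therefore
\[
E\|\bar X-\bar Y\|_p^p\le\|\xi\|_p^p+2n(4/n)^p\le\|\xi\|_p^p+32n^{1-p},
\]
and Jensen's inequality gives the upper bound. Changing one pair $(X_j,Y_j)$ changes $\|\bar X-\bar Y\|_p$ by at most $4/n$, so the variance bound follows from the Efron--Stein inequality. \qed

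\end{document}
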